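\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sem}[1]{[\![\mathrm{#1}]\!]}
\newcommand{\norm}[1]{\|#1\|_1}
\newcommand{\tr}[1]{{}^t\!#1}
\newcommand{\sq}{\mathrm{sqr}}
\newcommand{\glin}{\gamma_{lin}}
\newcommand{\gc}{\gamma_{\C}}
\newenvironment{pf}{\par\noindent{\sc Proof.} }{\qed\par\medskip}

\begin{document}

\title{One Squaring Rule Makes Zonotopic Abstraction of Polynomial Programs
Nearly Optimal, up to Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Zonotopic Abstraction up to Rewriting}
\institute{}
\maketitle

\begin{abstract}
We study what perturbed affine sets can prove about a polynomial map when its program may be
replaced by any program for the same polynomial, with real constants and exact arithmetic.
Suppose the analyser knows that the square of $[-r,r]$ is $[0,r^2]$. Then, on a given input
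zonotope, every valid relation ``output $=$ affine function of the input $+$ zonotope'' is
obtained within $\delta$ by a program of length $O(\log 1/\delta)$. The constant depends on the
map, the input and the relation, and the order is optimal for the usual Chebyshev square. With one
auxiliary variable, every polynomial loop that stays bounded under small perturbations can be
rewritten to have a post-fixed point. In contrast, with the basic multiplication alone, no
rewriting on a box beats expansion into monomials, and a loop can be proved bounded only if its
\emph{complex} orbits are bounded.
\end{abstract}

\section{Introduction}

The perturbed affine sets of Goubault and Putot \cite{GP09} describe the outputs of a program as
an affine function of its inputs, plus a zonotope. They are exact on affine assignments, and an
earlier version of the domain bounds all stable linear filters \cite{GP08}. The last paragraph of
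\cite{GP09} proposes to extend this convergence theory to non-linear schemes.

On non-linear code, the result of the analysis depends on how a function is written. This is the
dependency problem of interval methods. To find out what the domain can prove about a function or
a scheme, one must therefore consider all the programs that compute it. We do so for polynomial
programs. Two programs are equivalent when they compute the same polynomial, identically. This can
be checked by expansion, with no reasoning about inequalities, so all such reasoning is left to the
analyser.

The answer depends on one detail of the semantics, the treatment of squares.
\begin{itemize}
\item Suppose that the square of a centred affine form is abstracted exactly. Then, on a given
input, every valid affine input/output relation is reached within $\delta$, in the functional
order of \cite{GP09}, by an equivalent program of length $O(\log 1/\delta)$
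(Theorem~\ref{main}). For the Chebyshev square, this order is optimal
(Proposition~\ref{lower}). The hidden constant depends on the data. When an algebraic proof of a
bound is given, the rewriting is explicit, and its length is polynomial in the length of the proof
and the logarithm of its magnitude (Theorem~\ref{certif}).
\item Under the same assumption, every polynomial loop that stays bounded under small
perturbations has an equivalent form, with one auxiliary variable, that admits a post-fixed point
(Theorem~\ref{loops}). No subdivision or unfolding is used.
\item If all squares get their exact range, then one program for a scalar polynomial is
$\delta$-exact in range on all input zonotopes in a given box (Theorem~\ref{uniform}).
\item With the multiplication of \cite{GP09} alone, the analysis is sound over $\C$. For a scheme
with an attracting fixed point, the initial boxes that can be handled are then determined, up to
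boundary cases, by the complex basin of attraction (Theorem~\ref{julia}).
\end{itemize}

\paragraph{Related work}
Centred, Taylor and Bernstein forms improve interval evaluation by rewriting \cite{RR}, and
equivalent expressions are searched automatically in \cite{IM}. The dependence of abstract
interpretation on syntax is studied in general in \cite{Bruni}.

The closest results known to us are the interval universal approximation theorems
\cite{BMV,Wang}. They replace a continuous function by a \emph{nearby} neural network whose
interval analysis is almost exact. They concern ranges only, and the network is built on a grid
whose size is a power of $1/\delta$. For networks that compute the function exactly, and for exact
analysis, there are impossibility results that cover zonotopes \cite{BMMV}. Theorem~\ref{main}
keeps the function unchanged, is relational, and has logarithmic length, but it is for a given
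input. Theorem~\ref{uniform} combines it with the level-set construction of \cite{BMV,Wang}.

We rely on Stengle's Positivstellensatz \cite{St74}. Certificates without denominators may need
a degree polynomial in $1/\delta$ \cite{St96,BS}; our lower bound adapts the method of these two
papers. We also use the Newton--Schulz iteration \cite{Higham}, Riesz interpolation and
Fourier--Motzkin elimination. That a condition on squares can force a norm to be the supremum norm
is familiar for real Banach algebras \cite{AK}. The complex reading of a centred product goes back
to circular arithmetic \cite{GH}.

\paragraph{Contents}
Section~\ref{sec:aa} fixes the semantics and gives two examples. Section~\ref{sec:plain} describes
the limits of the basic multiplication. Section~\ref{sec:sq} builds the rewritings: elementary
steps in Section~\ref{sec:steps}, an ordered ring of short programs in Section~\ref{sec:order},
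the main theorem in Section~\ref{sec:main}, and then calling contexts and loops in
Sections~\ref{sec:ctx} and~\ref{sec:loops}.

\section{Rewriting programs for affine arithmetic}\label{sec:aa}

\paragraph{Affine sets}
An affine form is an expression $\hat y=c_0+\sum_i c_i\varepsilon_i+\sum_j p_j\eta_j$ in central
symbols $\varepsilon_i$ and perturbation symbols $\eta_j$, all ranging over $[-1,1]$. Its centre
is $c_0$, its radius is $r=\sum_{i\ge1}|c_i|+\sum_j|p_j|$, and its range is
$\gamma(\hat y)=[c_0-r,c_0+r]$. A tuple of $p$ forms is a perturbed affine set $X=(C^X,P^X)$. The
two matrices have one column per form and one row per symbol, and row $0$ of $C^X$ holds the
centres. We write $\gamma(X)\subseteq\R^p$ for the joint range, and
$\glin(Q)=\{\tr{Q}s : \|s\|_\infty\le1\}$ for a matrix $Q$. The order of \cite{GP09} is
\begin{equation}\label{order}
X\le Y \iff \norm{(C^Y-C^X)u}+\norm{P^Xu}\le\norm{P^Yu}\quad\mbox{for all } u\in\R^p,
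\end{equation}
where missing rows are zero. It implies $\gamma(X)\subseteq\gamma(Y)$. The converse holds when $Y$
has no central symbol, since (\ref{order}) then compares support functions.

\paragraph{Programs}
A program is a sequence of instructions $y:=au+bv+c$, $y:=u\times v$ and $y:=\sq(u)$, where $u,v$
are earlier variables and $a,b,c\in\R$. Its length is its number of instructions. Affine
instructions are abstracted exactly.

The \emph{plain product} is the one of \cite{GP09}. It expands $\hat u\hat v$, and keeps the
constant term and the terms linear in central symbols. The products of two central symbols are
replaced by one fresh central symbol, and the remaining terms by one fresh perturbation symbol.
The coefficient of a fresh symbol is the sum of the moduli of the coefficients that it replaces.
The \emph{plain semantics} reads $\sq(u)$ as $u\times u$.

Affine arithmetic usually has a separate rule for squares \cite{SF}. Choose
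$t\in\gamma(\hat y)$, and let $d$ be the largest distance from $t$ to a point of $\gamma(\hat y)$.
Then
\[
\sq(\hat y)=t^2+2t(\hat y-t)+\tfrac12d^2(1+\eta),\qquad \eta\mbox{ fresh},
\]
is sound. The \emph{Chebyshev} rule takes for $t$ the centre, and the \emph{min-range} rule takes
the point closest to $0$. Both satisfy the first property below, and the min-range rule also
satisfies the second.
\begin{description}
\item[(S)] If $\hat y$ has centre $0$ and radius $r$, then $\sq(\hat y)=\frac12r^2(1+\eta)$ with
$\eta$ fresh.
\item[(R)] For every $\hat y$, the range of $\sq(\hat y)$ is $\{t^2 : t\in\gamma(\hat y)\}$.
\end{description}

\paragraph{Introductory examples}
The polynomial $8x^4-8x^2+1$ has range $[-1,1]$ on $[-1,1]$. Under (S), the program
$2\,\sq(2\,\sq(x)-1)-1$ yields this range. In the plain semantics, no program does better than
$[-15,17]$, by Proposition~\ref{wiener}.

Next consider Newton's scheme for the inverse square root of $1$,
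\[
x\in[0.1,\,1.7];\qquad \mbox{\tt while (true) } x:=x(3-x^2)/2 .
\]
Every execution converges to $1$. However, the disc with diameter $[0.1,1.7]$ contains $0.9+0.8i$.
The third iterate of this point has modulus above $5$, and from there the modulus at least triples
at each step. By Theorem~\ref{julia}, no rewriting lets the plain semantics bound this loop. By
Theorem~\ref{loops}, some rewriting does under (S).

\section{The plain semantics: notations and properties}\label{sec:plain}

Give the existing symbols values $\theta_1,\theta_2,\dots$ in a commutative real algebra, and put
$\theta_0=1$. By its definition, a plain product becomes exact if each of its fresh symbols is
given a suitable value of the form
\begin{equation}\label{fresh}
\theta=\sum_{i,j\ge0}a_{ij}\theta_i\theta_j,\qquad \sum_{i,j}|a_{ij}|\le1 .
\end{equation}
For the fresh central symbol, only indices $i,j\ge1$ occur.

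We first take the algebra $\C$. Let $\gc(X)\subseteq\C^p$ be the set of values of $X$ when its
symbols range over the closed unit disc.

\begin{lemma}\label{complex}
In the plain semantics, if a program computes $f$ and returns $Y$ from $X$, then
$f(\gc(X))\subseteq\gc(Y)$. Moreover, $X\le Y$ implies $\gc(X)\subseteq\gc(Y)$.
\end{lemma}

\begin{pf}
The first claim holds because (\ref{fresh}) preserves the unit disc. For the second, let
$u\in\C^p$. Apply (\ref{order}) to $\mathrm{Re}(e^{i\phi}u)$ and integrate over $\phi$. Since
$\int_0^{2\pi}|\mathrm{Re}(e^{i\phi}\zeta)|\,d\phi=4|\zeta|$, the inequality in (\ref{order})
holds for $u$. The support function of the compact convex set $\gc(X)$ is
\[
h_X(u)=\mathrm{Re}\,(C^Xu)_0+\sum_{i\ge1}|(C^Xu)_i|+\norm{P^Xu}.
\]
Hence $h_X(u)-h_Y(u)\le\norm{(C^X-C^Y)u}+\norm{P^Xu}-\norm{P^Yu}\le0$.
\end{pf}

Thus no join operator can discard the complex executions. Taking instead the algebra of
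polynomials identifies the best program.

\begin{proposition}\label{wiener}
Let $\hat x_i=c_i+r_i\varepsilon_i$ with $r_i>0$, and expand a polynomial map as
$f(\hat x)=\sum_\alpha a_\alpha\varepsilon^\alpha$, with $a_\alpha\in\R^d$. In the plain semantics,
every program for $f$ returns the terms of degree at most one of this expansion, plus a zonotope
on fresh symbols that contains $\sum_{|\alpha|\ge2}[-a_\alpha,a_\alpha]$. Equality holds for the
program that follows the expansion.
\end{proposition}

\begin{pf}
No perturbation symbol gets a non-zero coefficient. By (\ref{fresh}) and induction, each fresh
symbol stands for a polynomial in $\varepsilon$ with no term of degree below two, whose
coefficients have moduli summing to at most $1$. This identifies the terms of degree at most one.
If $g_j\in\R^d$ are the coefficients of the fresh symbols in the result, it also gives
$\sum_{|\alpha|\ge2}|\langle u,a_\alpha\rangle|\le\sum_j|\langle u,g_j\rangle|$ for all $u$, which
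is the inclusion. In the expanded program, each monomial of degree at least two is abstracted by
its own symbol, with coefficient $1$.
\end{pf}

\section{Affine sets with a squaring rule}\label{sec:sq}

\subsection{Rationale}

A program may compute the same polynomial $y$ twice, with different abstract values. Suppose that
one copy $y'$ has range $[-3,1]$ and another copy $y''$ has range $[-1,3]$. Then
\[
\tfrac14\big(\sq(y'+1)-\sq(y''-1)\big)
\]
computes $y$ again, and under (S) its range is $[-1,1]$. So a program can \emph{intersect} two
enclosures, and upper and lower bounds may be proved separately. Newton's iteration then supplies
approximate square roots and inverses, with errors that the analyser itself can bound. With these
tools, the analyser can follow a proof in real algebra.

\subsection{Elementary steps}\label{sec:steps}

We assume (S) from now on, except in Theorem~\ref{julia}. Let $\mathcal R=\R[x_1,\dots,x_n]$.
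On entry, the program variables hold a tuple $z\in\mathcal R^p$ that begins with
$x_1,\dots,x_n$. The reader may take $z=x$ until Section~\ref{sec:loops}. The analysis starts from
a fixed perturbed affine set $X$, with forms $\hat z$, such that $\gamma(X)$ is not a single point.
Put
\[
K=\{x\in\R^n : z(x)\in\gamma(X)\}.
\]
An \emph{axiom} is a polynomial $\lambda(z)$, where $\lambda$ is affine and non-negative on
$\gamma(X)$. As $\gamma(X)$ is a polytope, finitely many axioms define $K$.

We write $\vdash y\in I$ when the program built so far has a variable that computes the polynomial
$y\in\mathcal R$ and whose abstract range lies in $I$. We abbreviate $\vdash y\in[-M,M]$ to
$\vdash|y|\le M$. For an axiom, $O(p)$ affine instructions give
$\vdash\lambda(z)\in[0,\max_{\gamma(X)}\lambda]$.

\begin{lemma}\label{basic}
Each of the following steps takes $O(1)$ instructions.
\begin{enumerate}
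\item[(a)] From $\vdash y\in I$ and $\vdash y'\in I'$, obtain $\vdash ay+by'+c\in aI+bI'+c$.
\item[(b)] From $\vdash|y|\le M$, obtain $\vdash y^2\in[0,M^2]$.
\item[(c)] From $\vdash|y|\le M$ and $\vdash|y'|\le M'$, with $M,M'>0$, obtain
$\vdash|yy'|\le MM'$.
\end{enumerate}
\end{lemma}

\begin{pf}
Step (a) is the triangle inequality. For (b), rescale a non-constant entry variable to a variable
$w$ with centre $0$ and radius $1$. The variable $o=\sq(\sq(w)-\sq(-w))$ computes $0$, and by (S)
it is abstracted by $(1+\eta)/2$. Let $\hat y$ have centre $c$ and radius $r$. Then $y-2co$
computes $y$, and has centre $0$ and radius $r+|c|\le M$. Apply (S) to it. For (c), rescale to
$M=M'=1$ and use $4yy'=(y+y')^2-(y-y')^2$.
\end{pf}

All our programs are assembled from affine functions of the entry variables and these three steps.

\begin{remark}\label{sub}
Under (R), step (b) is just $\sq(y)$, with no constant that depends on $X$. Every enclosure built
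below then holds, for one and the same program, from every $X'$ with
$\gamma(X')\subseteq\gamma(X)$.
\end{remark}

\begin{lemma}\label{meet}
Let $a<b$ and $L=2^k(b-a)$. From $\vdash y\in[a,a+L]$ and $\vdash y\in[b-L,b]$, one obtains
$\vdash y\in[a,b]$ with $O(k)$ instructions.
\end{lemma}

\begin{pf}
Let $k\ge1$. A convex combination of the two variables computes $y$, and such combinations give
every translate of $[a,a+L]$ that lies between the two enclosures. Since $b-L\le a-L/2$, we get
$\vdash|y-a|\le L/2$. The first variable gives $\vdash|y-a-L/2|\le L/2$. Now
\[
y=a+\frac L4+\frac{(y-a)^2-(y-a-L/2)^2}{L},
\]
so Lemma~\ref{basic} gives $\vdash y\in[a,a+L/2]$. Symmetrically, $\vdash y\in[b-L/2,b]$. Repeat
this $k$ times.
\end{pf}

\begin{lemma}\label{newton}
Let $0<\tau\le1$ and $k\ge1$. From $\vdash y\in[\tau,1]$, one obtains with $O(k)$ instructions a
polynomial $q$ such that $\vdash|q|\le2^k$ and $\vdash|1-yq^2|\le\exp(-2^k\tau)$.
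\end{lemma}

\begin{pf}
Starting from $q_0=1$ and $b_0=1-y$, compute
\[
q_{j+1}=q_j(1+b_j/2),\qquad b_{j+1}=b_j^2(3+b_j)/4 .
\]
The identity $1-(1-b)(1+b/2)^2=b^2(3+b)/4$ shows by induction that $b_j=1-yq_j^2$. Applied to the
two recurrences, Lemma~\ref{basic} gives $\vdash|b_j|\le(1-\tau)^{2^j}$ and
$\vdash|q_j|\le(3/2)^j$. Take $q=q_k$.
\end{pf}

\begin{lemma}\label{product}
Let $0<\tau\le1/2$ and $M\ge1$. From $\vdash y\in[-\tau,M]$ and $\vdash y'\in[-\tau,M]$, one obtains
$\vdash yy'\in[-7M\tau,M^2]$ with $O(\log(M/\tau))$ instructions.
\end{lemma}

\begin{pf}
Put $a=(y+2\tau)/(2M)$, so that $\vdash a\in[\tau/(2M),1]$. Lemma~\ref{newton}, with
$k=O(\log(M/\tau))$, gives $q$ and $b=1-aq^2$ with $\vdash|b|\le\tau/(12M)$. Define $a',q',b'$ from
$y'$ in the same way. Then
\begin{align*}
aa'&=(aqa'q')^2+aa'(b+b'-bb'),\\
yy'&=4M^2aa'-2\tau(y+y')-4\tau^2 .
\end{align*}
By Lemma~\ref{basic}, these formulas enclose $yy'$ in an interval whose lower end is at least
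$-M\tau-4M\tau-2\tau\ge-7M\tau$, and whose upper end is at most $(M/\tau)^{O(1)}$. Intersect it
with $\vdash|yy'|\le M^2$ by Lemma~\ref{meet}.
\end{pf}

\subsection{Ordered structure}\label{sec:order}

We now collect these estimates in an ordered ring. Consider families $y=(y_\delta)$ of elements of
$\mathcal R$, defined for all small enough $\delta>0$. A family of programs is \emph{short} if its
length is $O(\log1/\delta)$.

\begin{definition}
A family $y$ is \emph{tame} if, for some $c$, short programs give $\vdash|y_\delta|\le\delta^{-c}$.
For tame $y$, we write $y\succeq0$ if, for every integer $A\ge1$, there are $c$ and short programs
that give $\vdash y_\delta\in[-\delta^A,\delta^{-c}]$. We write $y\succ0$ if $y-\delta^A\succeq0$
for some $A$.
\end{definition}

The constant in the length may depend on $A$. The exponent $c$ need not: by Lemma~\ref{meet} it can
be replaced by the exponent in the definition of tameness.

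By Lemma~\ref{basic}, the tame families form a ring $\mathcal T$ that contains
$\mathcal R[\delta,1/\delta]$. Axioms, squares and powers of $\delta$ are $\succeq0$. By
Lemmas~\ref{basic} and~\ref{product}, so are sums and products of families that are $\succeq0$.
Every element of $\mathcal T$ is a difference of two squares, so
$\mathcal N=\{y : y\succeq0,\ -y\succeq0\}$ is an ideal. The relations $\succeq$ and $\succ$ depend
only on classes in the quotient ring $\Lambda=\mathcal T/\mathcal N$. Sums and products of elements
$\succ0$ are $\succ0$.

\begin{lemma}\label{inverse}
If $y\succ0$, then $y$ is invertible in $\Lambda$, and $1/y\succ0$.
\end{lemma}

\begin{pf}
For a large integer $c$, short programs give $\vdash\delta^cy\in[\delta^{2c},1]$. Apply
Lemma~\ref{newton} with $k=\lceil(2c+1)\log_2(1/\delta)\rceil$. It yields a tame $q$ with
$\vdash|1-\delta^cyq^2|\le e^{-1/\delta}$. Hence $1/y=\delta^cq^2\succeq0$ in $\Lambda$, and
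$1/y-\delta^c=(1-\delta^cy)/y\succeq0$.
\end{pf}

We use the Positivstellensatz in the following form \cite{St74}. Let
$K=\{g_1\ge0,\dots,g_r\ge0\}\subseteq\R^n$. Let $T$ be the smallest subset of $\mathcal R$ that
contains the $g_i$ and the squares, and is closed under sums and products. If $h\ge0$ on $K$, then
$sh=h^{2N}+t$ for some $s,t\in T$ and some integer $N\ge1$.

\begin{lemma}\label{stengle}
If $h\in\mathcal R$ is non-negative on $K$, then $h\succeq0$.
\end{lemma}

\begin{pf}
Take for the $g_i$ axioms that define $K$, and $s,t,N$ as above. Then $s,t\succeq0$. Fix $A$, and put
$\tau=\delta^A$ and $\sigma=s+2N\tau^{2N-1}\succ0$. We have
\[
\sigma\,(h+\tau)=\big[h^{2N}+2N\tau^{2N-1}h+(2N-1)\tau^{2N}\big]+t+\tau s+\tau^{2N}.
\]
The bracket is a binary form in $(h,\tau)$. It is non-negative by the inequality of arithmetic and
geometric means, so it is a sum of squares. The right-hand side is therefore $\succ0$, and
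Lemma~\ref{inverse} gives $h+\delta^A\succ0$. This holds for every $A$.
\end{pf}

This lemma handles one inequality. To relate several outputs through shared symbols, we also need
to solve linear systems in $\Lambda$.

\begin{lemma}\label{farkas}
Let $a_1,\dots,a_r\in\R^m$ and $b_1,\dots,b_r\in\Lambda$. Suppose that $\sum_i\lambda_ib_i\succ0$
for every non-zero $\lambda\in\R_+^r$ with $\sum_i\lambda_ia_i=0$. Then some $s\in\Lambda^m$
satisfies $\langle a_i,s\rangle\prec b_i$ for all $i$.
\end{lemma}

\begin{pf}
We first prove interpolation: if finitely many elements satisfy $L_i\prec U_j$ for all $i,j$, then
some $v$ satisfies $L_i\prec v\prec U_j$ for all $i,j$. If one side is empty, take
$v=\pm\delta^{-c}$ with $c$ large. For two elements on each side, possibly equal, put
$S=U_1+U_2-L_1-L_2\succ0$ and $v=(U_1U_2-L_1L_2)/S$. Then
\[
v-L_i=\frac{(U_1-L_i)(U_2-L_i)}{S}\succ0,\qquad U_j-v=\frac{(U_j-L_1)(U_j-L_2)}{S}\succ0 .
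\]
Further upper bounds $U$ are added one at a time, by interpolating between $L_1,L_2$ and $v,U$.
Further lower bounds $L$ are then added by interpolating between $v,L$ and all the $U_j$.

Now use induction on $m$. For $m=0$, the claim is part of the hypothesis. Otherwise, write the
inequalities that involve $s_m$ as $L_i\prec s_m$ or $s_m\prec U_j$, and replace them by all the
inequalities $L_i\prec U_j$. Each new inequality is a non-zero, non-negative combination of old
ones, so the new system satisfies the hypothesis. Solve it for $s_1,\dots,s_{m-1}$, and find $s_m$
by interpolation.
\end{pf}

\subsection{Input/output relations}\label{sec:main}

\begin{theorem}\label{main}
Assume (S). Let $f\in\mathcal R^d$, let $\ell:\R^p\to\R^d$ be affine, and let $Q$ be an
$m\times d$ matrix, such that
\[
f(x)-\ell(z(x))\in\glin(Q)\qquad\mbox{for all }x\in K .
\]
There is a constant $\kappa$, depending on these data and on $X$ and $z$, with the following
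property. For every $0<\delta\le1/2$, some program of length at most $\kappa\log(1/\delta)$
computes exactly $f$, and its analysis from $X$ returns forms $\hat f$ with
\[
(\hat z,\ \hat f)\ \le\ (\hat z,\ \ell(\hat z)+\tr{Q}\eta+\delta\eta').
\]
Here $\eta$ and $\eta'$ are vectors of $m$ and $d$ fresh perturbation symbols. If (R) also holds,
one such program works from every $X'$ with $\gamma(X')\subseteq\gamma(X)$.
\end{theorem}

\begin{pf}
It suffices to treat small $\delta$. Put $w=f-\ell(z)$, and consider the following system in the
unknown $s\in\Lambda^m$:
\[
\pm s_j\prec1\quad(1\le j\le m),\qquad \pm(w-\tr{Q}s)_k\prec\delta\quad(1\le k\le d).
\]
A non-zero, non-negative combination that eliminates $s$ reads $0\prec h+\mu\delta$. Here
$h\in\mathcal R$, and $\mu$ is the total weight on the second group. If $\mu=0$, then $h$ is a
positive constant. Suppose $\mu>0$. At each $x\in K$, the non-strict system with $\delta=0$ has a
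real solution, so $h\ge0$ on $K$. Then $h+\mu\delta\succ0$ by Lemma~\ref{stengle}. Hence
Lemma~\ref{farkas} provides a solution.

Choose representatives $s_j\in\mathcal T$, and put $\rho=w-\tr{Q}s\in\mathcal T^d$. Each inequality
of the system gives an enclosure of $s_j$ or $\rho_k$ with the required bound at one end, and a
bound $\delta^{-O(1)}$ at the other. By Lemma~\ref{meet}, short programs give $\vdash|s_j|\le1$ and
$\vdash|\rho_k|\le\delta$. From these variables, output
\[
\ell(z)+\tr{Q}s+\rho ,
\]
which is the polynomial $f$.

It remains to check (\ref{order}) at $(u',u)\in\R^p\times\R^d$. Both sides contain the part
$(\hat z,\ell(\hat z))$. On the left, the form $\langle u,\tr{Q}\hat s+\hat\rho\rangle$ is added to
it. The moduli of its coefficients, centre included, sum to at most $\norm{Qu}+\delta\norm{u}$.
This is exactly what $\eta$ and $\eta'$ contribute on the right, so the triangle inequality
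concludes. The last claim follows from Remark~\ref{sub}.
\end{pf}

When $X$ is a box with one central symbol per input, every sound abstraction of $f$ whose central
symbols are those of the inputs has the form $\ell(\hat z)+\tr{Q}\eta$. So every such summary is
approached, including the minimal ones. For a scalar $f$, one may aim at its exact range or at its
best uniform affine approximation. Each further bit of precision costs a bounded number of
instructions, and in general this cost cannot be avoided.

\begin{proposition}\label{lower}
Use the plain product and the Chebyshev square, with $\hat x_i=(1+\varepsilon_i)/2$ for $i=1,2$. A
program that encloses $x_1x_2$ in $[-\delta,\infty)$, where $0<\delta\le1$, has at least
$\frac1{12}\log_2(1/\delta)-O(1)$ non-linear instructions. In particular, no program gives the exact
range $[0,1]$.
\end{proposition}

\begin{pf}
Let $\mathcal Q_D$ be the cone of polynomials
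\[
\sigma_0+\sigma_1x_1+\sigma_2x_2+\sigma_3(1-x_1)+\sigma_4(1-x_2),
\]
where the $\sigma_i$ are sums of squares of degree at most $D$. Give each symbol the polynomial
value $\theta$ that makes the analysis exact. We claim that after $k$ non-linear instructions,
$\deg\theta\le2^k$ and $1\pm\theta\in\mathcal Q_{2^{k+1}}$. This is clear for $k=0$. Let $u,v$ be
combinations of $1$ and the existing $\theta$, with weights of total modulus at most $1$. The
identities
\begin{align*}
2(1-u^2)&=(1+u)^2(1-u)+(1-u)^2(1+u),\\
2(1\pm uv)&=(u\pm v)^2+(1-u^2)+(1-v^2)
\end{align*}
put $1\pm(2u^2-1)$ and $1\pm uv$ in $\mathcal Q_{2^{k+2}}$. The fresh symbol of a Chebyshev square
has the form $2u^2-1$, and those of a product have the form (\ref{fresh}). This proves the claim.

Hence $x_1x_2+\delta\in\mathcal Q_D$, with $D=2^{k+1}$. On the unit square we have
$0\le x_1\sigma_1\le2$. By Markov's inequality, $\sigma_1=O(D^2)$ there, and its second derivatives
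are $O(D^6)$. By Chebyshev's bound on the growth of polynomials, the latter estimate persists
within distance $D^{-2}$ of the square.

Put $\tau=\sqrt{6\delta}$. If $3\tau>D^{-2}$, we are done. Otherwise, evaluating the representation
at $(\tau,0)$ and at $(-\tau,\tau)$ gives $\sigma_1(\tau,0)\le\delta/\tau$ and
$\sigma_1(-\tau,\tau)\ge\tau-\delta/\tau$. Since $\sigma_1\ge0$ everywhere,
\[
\tau/2\le\sigma_1(-\tau,\tau)-2\sigma_1(\tau,0)+\sigma_1(3\tau,-\tau)=O(D^6\tau^2).
\]
So $D=\Omega(\delta^{-1/12})$.
\end{pf}

\subsubsection{Rewriting from a certificate}
The constant $\kappa$ hides the size of a Positivstellensatz identity. It can be made explicit when
a proof is given. We use proofs in the style of the cone proof system \cite{AGHT}.

A \emph{derivation} is a list of polynomials. Each line is an entry variable, a constant, an axiom,
or the sum or product of two earlier lines. A line is \emph{positive} if it is an axiom, a
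non-negative constant, the product of a line with itself, or the sum or product of two positive
lines. The \emph{magnitude} of a variable, constant or axiom is its largest modulus on $\gamma(X)$.
Magnitudes add under sums and multiply under products.

\begin{theorem}\label{certif}
Assume (S). Take a derivation with $s$ lines, all of magnitude at most $M$, where $M\ge2$. Suppose
that $f-a$ and $b-f$ are positive lines, for reals $a\le b$. For $0<\delta\le1/2$, an explicit
program of length $O(sp+s^2\log(M/\delta))$ gives $\vdash f\in[a-\delta,b+\delta]$.
\end{theorem}

\begin{pf}
Lemma~\ref{basic} encloses every line in $[-M,M]$. Put $\tau_i=\delta(7M)^{i-s}$. By induction, a
positive line number $i$ can be enclosed in $[-\tau_i,M]$: use Lemma~\ref{basic} for squares and
sums, use Lemma~\ref{product} for products, and restore the upper bound by Lemma~\ref{meet}. Each
line costs $O(p+\log(M/\tau_0))$ instructions. A last use of Lemma~\ref{meet} combines the two
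bounds on $f$.
\end{pf}

For instance, take a bilinear form $\sum_{i,j\le n}a_{ij}x_iy_j$ on the cube $[-1,1]^{2n}$, with
$|a_{ij}|\le1$. The dual of its semidefinite relaxation is a derivation of polynomial length and
magnitude. So a program of polynomial length bounds the form within Grothendieck's constant
\cite{AN}, up to $\delta$. In the plain semantics, the best bound is $\sum|a_{ij}|$, which is at
least $\sqrt n$ times too large for a Hadamard matrix.

\subsection{One program for all calling contexts}\label{sec:ctx}

So far, the target has been fixed in advance. Under (R), one program can follow the true range of a
scalar polynomial on every input.

\begin{theorem}\label{uniform}
Assume (S) and (R). Let $f\in\mathcal R$, let $B\subseteq\R^n$ be a box with non-empty interior,
and let $\delta>0$. There is a program that computes exactly $f$ and whose analysis, from any $X$
with $Z=\gamma(X)\subseteq B$, returns a range contained in
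$[\min_Zf-\delta,\ \max_Zf+\delta]$.
\end{theorem}

\begin{pf}
We may assume that $0\le f\le1$ on $B$ and that $1/\delta$ is an integer. We prove the claim with
$7\delta$ in place of $\delta$.

\emph{Gates.} Valiant's map $\phi(t)=1-(1-t^2)^2$ \cite{Valiant} is increasing on $[0,1]$. Its
iterates tend to $0$ below $(\sqrt5-1)/2$, and to $1$ above it. Under (R), their ranges are computed
exactly. Fix a small $\tau>0$. Call an abstract value \emph{false} if its range lies in $[0,\tau]$,
and \emph{true} if it lies in $[1-\tau,1]$. Let $a<b$. An affine map followed by an iterate of
$\phi$ gives an \emph{$(a,b)$-threshold}, valid for arguments in any prescribed bounded interval.
Its range always lies in $[0,1]$. It is false when the range of the argument lies in $(-\infty,a]$,
and true when it lies in $[b,\infty)$.

The \emph{disjunction} of values with range in $[0,1]$ is the $(\frac13,\frac23)$-threshold of
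their sum. It is true if one of them is true, and false if all are false, provided $\tau$ is small
enough for the number of terms. We choose $\tau\le\delta$ in this way for the finitely many
disjunctions below.

\emph{Approximation.} Choose $\rho>0$ so that $f$ varies by less than $\delta$ between points of
$B$ at distance at most $3\rho$. Let $\mathcal F$ be a finite $\rho$-net, for the Hausdorff
distance, of the non-empty compact convex subsets of $B$. Let $U$ be a finite
$(\rho/\mathrm{diam}\,B)$-net of the unit sphere. For $F\in\mathcal F$, form the disjunction over
$u\in U$ of the $(\rho,2\rho)$-thresholds of
\[
\langle u,x\rangle-\max_{y\in F}\langle u,y\rangle ,
\]
and let $b_F$ be one minus this disjunction. These affine arguments get their exact ranges on $Z$.
So $b_F$ is true if $F$ is within Hausdorff distance $\rho$ of $Z$. If
$\mathrm{dist}(F,Z)\ge3\rho$, a unit vector separates $Z$ from $F$ with margin $3\rho$. Some
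$u\in U$ then does so with margin $2\rho$, and $b_F$ is false.

Let $H_i$ be the disjunction of the $b_F$ with $\min_Ff\ge i\delta$, and put
$g=\delta\sum_{i=1}^{1/\delta}H_i$. Write $f(Z)=[\alpha,\beta]$. By the choice of $\rho$, the value
$H_i$ is true when $i\delta\le\alpha-\delta$, and false when $i\delta\ge\beta+\delta$. Hence the
abstract range of $g$ lies in $[\alpha-3\delta,\beta+3\delta]$.

\emph{Correction.} Taking for $Z$ a point shows that the polynomial $f-g$ is bounded by $3\delta$
on $B$. By the last claim of Theorem~\ref{main}, one program gives $\vdash|f-g|\le4\delta$ from all
the $X$ considered. Add its result to $g$.
\end{pf}

The same proof applies to ordinary interval arithmetic with exact squares, on the sub-boxes of
$B$, because an affine function of distinct inputs is evaluated exactly on a box. We make no claim
of efficiency for this program.

\subsection{Non-linear iteration schemes}\label{sec:loops}

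Consider a loop $x:=f(x,e)$, where $f$ is polynomial and $e\in[-1,1]^q$ is read afresh at each
iteration. First, a functional invariant that holds with some margin can always be verified.

\begin{corollary}
Assume (S). Let the state be $x=(a,w)$, where $f$ leaves $a$ unchanged. Let
$X^*=(\hat a,\ \ell(\hat a)+\tr{P}\eta)$, where $\ell$ is affine and $\hat a$ has only central
symbols. Suppose that every iteration from $\gamma(X^*)$ ends with $w-\ell(a)$ in the interior of
$\glin(P)$. Then some program for $f$ satisfies $\sem{body}X^*\le X^*$.
\end{corollary}

\begin{pf}
By compactness, Theorem~\ref{main} applies to the new value of $w$, with $Q=\lambda P$ for some
$0<\lambda<1$. Choose $\delta$ so that $\delta\norm{u}\le(1-\lambda)\norm{Pu}$ for all $u$. Dropping
$e$ and the old value of $w$ preserves (\ref{order}).
\end{pf}

Some loops have no suitable convex invariant, so we also allow auxiliary variables. An
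\emph{implementation} of the loop consists of a tuple $V$ of polynomials and two programs. The
program init computes $(x,V(x))$ from $x$. The program body computes $(f(x,e),V(f(x,e)))$ from
$(x,e,V(x))$. Both requirements are polynomial identities. Given an initial affine set $X_0$, not
reduced to a point, we call $X^*$ a \emph{post-fixed point} if $\sem{init}X_0\le X^*$ and
$\sem{body}X^*\le X^*$.

For $\beta>0$, let $S_\beta$ be the set of states reachable from $\gamma(X_0)$ when an arbitrary
error of norm less than $\beta$ is added initially and after each iteration.

\begin{theorem}\label{loops}
Assume (S), and suppose that $S_\beta$ is bounded. Then the loop has an implementation with one
auxiliary variable, and a post-fixed point $X^*$, such that
\[
\{x : (x,V(x))\in\gamma(X^*)\}\subseteq S_\beta .
\]
\end{theorem}

\begin{pf}
Let $D$ be the closure of $\gamma(X_0)\cup f(S_\beta\times[-1,1]^q)$. It is compact, and $S_\beta$
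is its open $\beta$-neighbourhood. Take a closed cube $B\supseteq S_\beta$. By the Weierstrass
theorem, some polynomial $V$ satisfies $|V|\le1/2$ on $D$ and $V\ge2$ on $B\setminus S_\beta$. Let
$X^*$ be the box $B\times[-1,1]$, written with perturbation symbols only. The stated inclusion
holds by the choice of $V$.

Apply Theorem~\ref{main} with $z=(x,e,V(x))$, on the box given by $X^*$ and the range of $e$. Here
$K\subseteq S_\beta\times[-1,1]^q$. So $(f,V\circ f)$ maps $K$ into $D\times[-\frac12,\frac12]$,
which is a compact subset of the interior of $\gamma(X^*)$. Take for $\ell$ the centre of $X^*$,
for $Q$ a slightly smaller box, and $\delta$ small. The result has its range in $\gamma(X^*)$, so it
is $\le X^*$. The program init is obtained from $X_0$ in the same way.
\end{pf}

If (R) also holds, the body can be chosen to map every $X'\le X^*$ below $X^*$. Kleene iteration
then stays below $X^*$, for any join that gives each variable the hull of its two ranges.

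Now let $f$ have no input $e$, and let $x^*$ be a real fixed point at which the Jacobian has
spectral radius less than $1$. Theorem~\ref{loops} applies as soon as $\gamma(X_0)$ lies in the real
basin of $x^*$. Indeed, for small $\beta$, a fixed number of perturbed iterations leads into a
neighbourhood of $x^*$ on which $f$ is a contraction. For the plain semantics, the complex basin
takes over this role.

\begin{theorem}\label{julia}
Use the plain semantics. Let $f$ and $x^*$ be as above, and let $X_0$ be a box
$\hat x_i=c_i+r_i\varepsilon_i$ with $r_i>0$, contained in the real basin of $x^*$. Let $\Delta$ be
the closed polydisc $\gc(X_0)$.
\begin{enumerate}
\item[(i)] If some implementation, with any number of auxiliary variables, has a post-fixed point,
then the orbits from $\Delta$ are uniformly bounded, and the interior of $\Delta$ lies in the
complex basin of $x^*$.
\item[(ii)] If $\Delta$ lies in the complex basin of $x^*$, then some implementation has a
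post-fixed point.
\end{enumerate}
\end{theorem}

\begin{pf}
(i) The identities that define an implementation hold over $\C$. By Lemma~\ref{complex} and
induction, $(f^t(x),V(f^t(x)))\in\gc(X^*)$ for all $x\in\Delta$ and all $t$. So the iterates are
uniformly bounded on $\Delta$. They converge to $x^*$ near its centre. By Vitali's theorem, they do
so on its whole interior.

(ii) Translate $x^*$ to $0$. The basin is open, and $f^t\to0$ locally uniformly on it. Choose
$\beta>0$ such that the closed polydisc $\Delta'$ of centre $0$ and radius $\beta$ lies in the
basin. Expand each coordinate of $f^t$ in the normalised coordinates of $\Delta$, and in those of
$\Delta'$. By Cauchy's estimates on slightly larger polydiscs, the sums of the moduli of the
coefficients tend to $0$. Let $N\ge1$ be such that they are all at most $\beta$ for $t\ge N$. These
sums bound the abstract ranges of the expanded programs, on the corresponding boxes.

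Use the variables $v_t=f^t(x)$ for $0\le t<2N$, initialised in expanded form. The body
simultaneously sets $v_t:=v_{t+1}$ for $t<2N-1$, and $v_{2N-1}:=f^N(v_N)$ in expanded form. Take the
box, written with perturbation symbols, that gives $v_t$ the range $[-\beta,\beta]^n$ for $t\ge N$,
and one large enough cube for $t<N$. It is a post-fixed point.
\end{pf}

\section{Conclusion and future work}

For polynomial programs, the power of affine sets is decided by whether the analyser knows that a
square is non-negative. Without this fact, it analyses the complex program, however the program is
written. With it, the error due to syntax on a given input can be made as small as desired, at a
cost logarithmic in the precision.

Three questions remain. First, Theorem~\ref{uniform} needs (R) and controls only ranges. We do not
know whether it holds for the Chebyshev square, or whether one program can give nearly optimal
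\emph{relations} in all calling contexts. Second, our rewritings are built from a certificate or an
invariant, and we give no efficient way to find one. Lemma~\ref{meet} suggests a modular search,
since it merges the bounds of independently found rewritings at small cost. Third, we have assumed
exact real coefficients, and the effect of rounding inside the analyser has still to be quantified.

\end{document}
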